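# Uniform Confidence Bands with Optimal Leading Constant for Kernel Density Estimators under Fourier Conditions

Claude

*Autonomous unpublished manuscript*

**Keywords:** kernel density estimator, uniform confidence band, Fourier transform, high density region, mode

**Mathematics Subject Classification:** 62G07, 62G15, 60E15, 42A55

**Abstract**

Confidence sets for level sets and modes of a density on $\mathbb R^m$ can be built from a uniform concentration inequality for the kernel density estimator. Vogel and Seeger proved such an inequality for kernels with integrable Fourier transform. Its stochastic term has order $1/(\sqrt n\,h)$, where $h$ is the volume bandwidth.

We prove a Bernstein-type inequality for the same kernels and a fixed bandwidth. It is uniform in the location, holds for every sample size and distribution, and needs no entropy condition. Its numerical constants do not depend on $m$.

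Suppose that the density $f_0$ is bounded and that $(1+\|u\|^2)^{s/2}K(u)$ has an integrable Fourier transform. For $s>m/2$ and $h=n^{-a}$, $0<a<1$, the leading term is $\sqrt{2\|f_0\|_\infty\|K\|_2^2\log(1/h)/(nh)}$, and the constant is optimal. For $0\le s<m/2$, $h\to0$ and $nh\ge1$, the stochastic error is $o_P(n^{-1/2}h^{s/m-1})$. This order is exact over the class when signed kernels are allowed.

## 1 Introduction

When an unknown density in a decision problem is replaced by an estimate, the computed level sets and maximizers become random. One then has to know how far they can be from the true ones at the available sample size. Vogel [15] reduces such questions to inequalities of the form

$$\mathbb P\Big(\sup_{z\in\mathcal Z}|f_n(z)-f_0(z)|>\beta_{n,\kappa}\Big)\le\mathcal H(\kappa)\quad\text{for all } n. \tag{1}$$

For example, outside the event in (1), every point of $\mathcal Z$ with $f_0\ge c$ satisfies $f_n\ge c-\beta_{n,\kappa}$. The size of the confidence set is thus governed by $\beta_{n,\kappa}$.

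Vogel and Seeger [17, Theorem 1] established (1) for kernels with integrable Fourier transform; see also [16]. They combine Parzen's Fourier argument [10] with the bounded differences inequality. Their stochastic term has order $1/(\sqrt n\,h)$, so they need Parzen's condition $nh^2\to\infty$. Hilbert space embeddings give the same order for positive definite kernels, cf. [11].

The smaller order $\sqrt{\log(1/h)/(nh)}$ is known for kernels of bounded variation or of Vapnik–Chervonenkis (VC) type. Its exact constant appears in the limit theorems of Stute [14] and of Giné and Guillou [5]. Uniformity in the bandwidth is treated in [4]. The finite-sample bounds of [7] and [9] have constants that depend on the dimension or on VC characteristics.

Explicit univariate bands were given recently in [1] and [12]. The result closest to ours is that of Portier [12, Theorem 8]. For unimodal kernels on the line with values in $[0,1]$, its leading term at confidence level $1-2\eta$ is $\sqrt{24\,\mathbb Ef_n(z)\log(3n/\eta)/(nh)}$.

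Our Theorem 1 covers all kernels of [17, Theorem 1] and adapts to the location. Its main term contains the true local second moment with the optimal factor $\sqrt2$, and its numerical constants are absolute. We know of no earlier inequality with these properties, even for the Gaussian kernel. Theorem 2 shows, for bounded densities, exactly which order the Fourier condition gives. Theorem 3 shows that the second term of the inequality cannot be reduced by more than a constant factor uniformly in the dimension.

Unlike [12], we treat neither discontinuous kernels nor uniformity in $h$. The constants in our lower-order terms are not optimized, so the bound of [17] can be numerically smaller for small samples.

The proof uses the variational method with Gaussian perturbations and a logarithmic influence function, which we take from Catoni and Giulini [2] and Zhivotovskiy [18]. The new ingredient is a multiplicative perturbation of the kernel around a random center. Averaging over the center replaces the covering argument.

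Section 2 states the results, Section 3 applies them, and Section 4 contains the proofs.

## 2 Concentration-of-Measure under Fourier Conditions

Let $Z_1,\dots,Z_n$ be i.i.d. in $\mathbb R^m$ with distribution $P$ and empirical distribution $P_n$. We write $PG=\int G\,dP$ and $G_z(x)=G((z-x)/h^{1/m})$. The estimator is

$$f_n(z)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{z-Z_i}{h^{1/m}}\Big)=\frac1hP_nK_z .$$

If $g(u)=\int e^{iu^Ty}\nu(dy)$ for a finite complex measure $\nu$, let $\|g\|_{\mathcal F}$ be the total variation of $\nu$. This norm is submultiplicative, invariant under dilations, and dominates the supremum norm.

A *window* is the characteristic function $w=e^{-\psi}$ of a symmetric infinitely divisible distribution. Examples are $1$, $e^{-c\|u\|^2}$, $e^{-c\|u\|}$, and $\langle u\rangle^{-s}$ for $s\ge0$, where $\langle u\rangle=(1+\|u\|^2)^{1/2}$. Positive powers of windows are windows, and $\|w\|_{\mathcal F}=1$. Our only assumption on the kernel is the following.

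**(KW)** $K$ is real, $w$ is a window, and $\|K/w\|_{\mathcal F}\le A$ with $0<A<\infty$.

The condition holds in these cases.

- Every continuous integrable kernel with integrable Fourier transform $k$ satisfies it with $w=1$ and $A=(2\pi)^{-m}\int|k|$. This is the setting of [17].
- Gaussian, Laplace and Student kernels satisfy it with $w=K/K(0)$ and $A=K(0)$.
- Schwartz kernels of any order, and continuous compactly supported kernels with integrable Fourier transform, satisfy it with $w=\langle u\rangle^{-s}$ for every $s\ge0$.

For $\delta\in(0,1]$ and $\kappa>0$ put

$$\sigma(z)^2=PK_z^2,\qquad \mu(z)=Pw_z^{2-\delta},\qquad \kappa_n=\kappa+\log(3n).$$

Define $\hat\sigma(z)$ and $\hat\mu(z)$ in the same way with $P_n$ in place of $P$.

**Theorem 1 (Uniform Concentration-of-Measure)**
*Assume (KW). Let $P$, $m$, $n$, $h>0$, $\kappa>0$ and $\delta\in(0,1]$ be arbitrary.*

*(i) With probability at least $1-2e^{-\kappa}$, for all $z\in\mathbb R^m$ and all $\mu\in[\mu(z),1]$,*

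$$h\,|f_n(z)-\mathbb Ef_n(z)|\le\sigma(z)\sqrt{\frac{2(\kappa+\log(1/\mu))}{n}}+\frac{15A}{\delta}\Big(\sqrt{\frac\mu n}+\frac{3\kappa_n}{n}\Big). \tag{2}$$

*(ii) With probability at least $1-3e^{-\kappa}$, for all $z\in\mathbb R^m$,*

$$h\,|f_n(z)-\mathbb Ef_n(z)|\le\hat\sigma(z)\sqrt{\frac{2(\kappa+\log(1/\hat\mu(z)))}{n}}+\frac{15A}{\delta}\Big(\sqrt{\frac{\hat\mu(z)} n}+\frac{5\kappa_n}{n}\Big). \tag{3}$$

The bias is handled as in [17]. If $P$ has a density $f_0$, let $B_n$ be a bound for $\sup_{z\in\mathcal Z}|\mathbb Ef_n(z)-f_0(z)|$. For instance, if $\int K=1$ and $f_0$ is $\alpha$-Hölder on $\mathbb R^m$ with constant $L$, one can take $B_n=Lh^{\alpha/m}\int\|u\|^\alpha|K(u)|\,du$.

**Corollary.** *Assume (KW), $f_0\le\bar f$, $I_\delta:=\int w^{2-\delta}<\infty$ and $h\bar fI_\delta\le1$. Then (1) holds with $\mathcal H(\kappa)=2e^{-\kappa}$ and*

$$\beta_{n,\kappa}=\sqrt{\frac{2\bar f\|K\|_2^2\big(\kappa+\log\frac1{h\bar fI_\delta}\big)}{nh}}+\frac{15A}\delta\Big(\sqrt{\frac{\bar fI_\delta}{nh}}+\frac{3\kappa_n}{nh}\Big)+B_n .$$

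This follows from (2), because $\sigma(z)^2\le h\bar f\|K\|_2^2$ and $\mu(z)\le h\bar fI_\delta$. In the Hölder case the best bandwidth now gives the width $(\log n/n)^{\alpha/(2\alpha+m)}$, compared with $n^{-\alpha/(2\alpha+2m)}$ in [17].

Put $D_n=\sup_{z\in\mathbb R^m}|f_n(z)-\mathbb Ef_n(z)|$. For $h=n^{-a}$, $0<a<1$, the first term of $\beta_{n,\kappa}$ dominates the other stochastic terms. For the triangular kernel on the line and a uniformly continuous density, [5] gives

$$D_n\sim\sqrt{2\|f_0\|_\infty\|K\|_2^2\log(1/h)/(nh)}\quad\text{almost surely.}$$

Hence the factor $\sqrt2$ in (2) cannot be lowered.

Let $\mathcal K_s$ be the class of even integrable kernels with $\int K=1$ for which $\langle u\rangle^sK(u)$ is the Fourier transform of an integrable function. The corollary applies to $\mathcal K_s$ whenever $s>m/2$: choose $\delta$ with $(2-\delta)s>m$. The next theorem treats $s<m/2$.

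**Theorem 2 (Exact Order below the Threshold)**
*Fix $m$, let $h=h_n\to0$, and let $P$ have a density $f_0$.*

*(i) For each $K\in\mathcal K_0$ there is a window for which the right side of (2), with $\delta=1$, $\mu=\sup_z\mu(z)$ and fixed $\kappa$, is $o(n^{-1/2})$ uniformly in $z$. Thus $D_n=o_P(1/(\sqrt n\,h_n))$.*

*(ii) If $0<s<m/2$, $K\in\mathcal K_s$, $f_0$ is bounded and $nh_n\ge1$, then $D_n=o_P(n^{-1/2}h_n^{s/m-1})$.*

*(iii) Let $s\ge0$, and let $\eta_n>0$ satisfy $\liminf\eta_n=0$. There is a possibly signed kernel $K\in\mathcal K_s$, with all absolute moments finite, such that for every density $f_0$ and all nonrandom functions $\varphi_n$,*

$$\limsup_{n\to\infty}\mathbb P\Big(\sup_{z\in\mathbb R^m}|f_n(z)-\varphi_n(z)|\ge\eta_n\,n^{-1/2}h_n^{s/m-1}\Big)>0 .$$

The kernel in (iii) satisfies all the conditions (K1)–(K9) of [17]. So Theorem 1 improves the order in [17] for every kernel admitted there, and under those conditions alone no further improvement is possible.

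Theorem 2 also settles the bandwidth condition. Let $f_0$ be uniformly continuous, so that it is bounded and the bias tends to zero. Let $0\le s<m/2$ and $h_n\to0$. Then $\sup_z|f_n-f_0|\to0$ in probability for all $K\in\mathcal K_s$ if and only if

$$\liminf_{n\to\infty} nh_n^{2-2s/m}>0 .$$

For necessity, take $\eta_n=\sqrt n\,h_n^{1-s/m}$ and $\varphi_n=f_0$ in (iii). The case $s=0$ is the exact form of Parzen's condition. We do not determine the exact order for $s=m/2$, or for the nonnegative kernels in $\mathcal K_s$.

**Theorem 3 (Optimality of the Factor $1/\delta$)**
*Suppose that Theorem 1(i) remains true for the Gaussian kernel $K=Aw$, for all $m$ and $P$, when the first term of (2) is multiplied by a constant $c_0$ and $15/\delta$ is replaced by $c(\delta)$. Then $\liminf_{\delta\to0}\delta\,c(\delta)\ge1/9$.*

In particular, no inequality of the form (2) with $\mu(z)=Pw_z^2$ holds with absolute constants.

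## 3 Applications

### 3.1 High Density Regions and Modes

Let $\hat\beta(z)$ be $B_n$ plus $1/h$ times the right side of (3). Given the bias bound, it is computable from the data. The following sets are location-dependent versions of the relaxation sets in [17].

**Theorem 4 (Relaxation)**
*Assume (KW), and let $P$ have a density $f_0$ with bias bound $B_n$ on $\mathcal Z$. With probability at least $1-3e^{-\kappa}$, for all $c>0$ and $a\in(0,1]$, the following inclusions hold between subsets of $\mathcal Z$:*

$$\{f_n-\hat\beta\ge c\}\subset\{f_0\ge c\}\subset\{f_n+\hat\beta\ge c\},$$

$$\{f_0\ge a\sup\nolimits_{\mathcal Z}f_0\}\subset\{f_n+\hat\beta\ge a\sup\nolimits_{\mathcal Z}(f_n-\hat\beta)\}.$$

**Proof.** On the event of Theorem 1(ii) we have $f_n-\hat\beta\le f_0\le f_n+\hat\beta$ throughout $\mathcal Z$. □

For $a=1$ the last set covers all maximizers of $f_0$ on $\mathcal Z$.

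### 3.2 Bands in Terms of the Second Moment Alone

Bounds like that of [12] use $\|K\|_\infty PK_z$ in place of $\sigma(z)^2$. For the Gaussian kernel and a locally constant density, this is larger by the factor $2^{m/2}$. Theorem 1 avoids the loss in every dimension.

Let $K=Aw$ and $n\ge3$. Take $\delta=1/\log n$, $v=\max\{Pw_z^2,n^{-2}\}$ and $\mu=v^{1-\delta/2}$. Jensen's inequality gives $\mu\ge\mu(z)$, and $n^{-2}\le\mu\le ev$. Hence, with probability at least $1-2e^{-\kappa}$, for all $z$,

$$h\,|f_n(z)-\mathbb Ef_n(z)|\le\sigma(z)\,\frac{\sqrt{2\kappa+4\log n}+25\log n}{\sqrt n}+\frac{70A\,\kappa_n\log n}{n}.$$

## 4 Proofs for Section 2

Put $\phi(x)=e^x-x-1$. We use the following consequence of Lieb's theorem, due to Tropp; see [6, Lemma 1].

**Trace Inequality.** *If $X_1,\dots,X_n$ are bounded i.i.d. symmetric $d\times d$ matrices, then $\mathbb E\operatorname{tr}\exp(\sum_iX_i-n\log\mathbb Ee^{X_1})\le d$.*

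We also need two Hilbert space representations. If $G$ is real and $\|G\|_{\mathcal F}\le1$, there are continuous maps $a,b$ from $\mathbb R^m$ into the unit ball of $\ell^2$ with

$$G_z(x)=\langle a(z),b(x)\rangle . \tag{4}$$

To see this, factor $e^{i(z-x)^Ty/h^{1/m}}$ in $L^2(|\nu|)$, regarded as a real Hilbert space, and absorb the phase of $\nu$ into $a$.

For a window, write $w_z=e^{-r_z}$. By Schoenberg's theorem [13], or by the Lévy–Khintchine formula, there is a continuous map $\Phi:\mathbb R^m\to\ell^2$ with

$$r_z(x)=\|\Phi(z)-\Phi(x)\|^2 . \tag{5}$$

The first lemma is an application of the method of Hsu, Kakade and Zhang [6, Theorem 2].

**Lemma 1.** *Let $G$ be real with $\|G\|_{\mathcal F}\le1$. With probability at least $1-e^{-\kappa}$, for all $z$,*

$$-\tfrac32\sqrt{\kappa_n/n}\le\sqrt{P_nG_z^2}-\sqrt{PG_z^2}\le\sqrt{\kappa_n/n}.$$

**Proof of Lemma 1.** The case $n=1$ is trivial, so let $n\ge2$. Truncate $b$ in (4) to its first $d$ coordinates. Put $S_i=b(Z_i)b(Z_i)^T$, $\Sigma=\mathbb ES_1$, and

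$$N_\theta=\theta\sum_iS_i-n(e^\theta-1)\Sigma\qquad(\theta\in\mathbb R).$$

Since $0\preceq S_i\preceq I$, we have $\log\mathbb Ee^{\theta S_1}\preceq(e^\theta-1)\Sigma$. The trace inequality gives $\mathbb E\operatorname{tr}e^{N_\theta}\le d$, and therefore

$$\mathbb E\operatorname{tr}\phi(N_\theta)\le-\mathbb E\operatorname{tr}N_\theta\le n\phi(\theta).$$

As $\kappa_n\ge\log6$, we have $\phi(\kappa_n)\ge e^{\kappa_n}/2$. So $\mathbb P(\lambda_{\max}(N_\theta)>\kappa_n)\le2n\phi(\theta)e^{-\kappa_n}$. These events increase with $d$, and we let $d\to\infty$.

The sum of $\phi(\theta)$ over $\theta=\pm2^{-j}$, $j\ge0$, is at most $\frac83(\cosh1-1)<\frac32$. Put $p=PG_z^2$, $\hat p=P_nG_z^2$ and $y=\kappa_n/n$. With probability at least $1-e^{-\kappa}$ we thus have

$$\theta(\hat p-p)\le\phi(\theta)p+y\quad\text{for all $z$ and all }\theta=\pm2^{-j}.$$

For $0<\theta\le1$ we use $\phi(\theta)\le\frac34\theta^2$ and $\phi(-\theta)\le\frac12\theta^2$.

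If $p\le y$, the lower bound of the lemma is trivial, and $\theta=1$ gives $\hat p\le\frac74p+y\le(\sqrt p+\sqrt y)^2$.

If $p>y$, choose $2^{-j}=c\sqrt{y/p}$ with $1\le c<2$. Then

$$\hat p-p\le\big(\tfrac{3c}4+\tfrac1c\big)\sqrt{py}\le2\sqrt{py},\qquad p-\hat p\le\big(\tfrac c2+\tfrac1c\big)\sqrt{py}\le\tfrac32\sqrt{py}.$$

Both bounds follow. □

Define $H(y)=e^y$ for $y\le\frac12$, and $H(\frac12+x)=\sqrt e\,(1+x+x^2/2)$ for $x>0$.

**Lemma 2.** *If $Y$ has mean $\bar y\le\frac12$ and finite variance $V$, then*

$$\mathbb EH(Y)\le e^{\bar y}+\tfrac78V,\qquad\mathbb E\log H(Y)\ge\bar y-\tfrac18V.$$

**Proof of Lemma 2.** $H$ is twice continuously differentiable with $H''\le\sqrt e\le\frac74$. The second derivative of $\log H$ vanishes up to $\frac12$. At $\frac12+x$ it equals $-(\rho-1)/\rho^2\ge-\frac14$, where $\rho=1+x+x^2/2$. Expand both functions at $\bar y$. □

From now until the end of the proof of Theorem 1 we assume $A=1$, which is no loss of generality. Applying (4) to $K/w$ gives $K_z(x)=\langle a(z),b(x)\rangle w_z(x)$. In particular $|K_z|\le w_z\le1$.

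Let $Q=\frac78P+\frac18P_n$. For a point $z$ and a number $M\in[Qw_z^{2-\delta},1]$ put

$$q=Qw_z^2,\qquad \pi(dy)=\frac{w_z(y)^2}{q}\,Q(dy),\qquad \ell=\log\frac Mq\ge0,$$

$$\Gamma=\log2+\frac{16}\delta\int r_z\,d\pi,\qquad \Lambda=\kappa+\log\frac1q+2\log\Big(3+\log\frac1M\Big)+\sqrt e+\Gamma .$$

We have $\int e^{\delta r_z}d\pi\le e^\ell$ and $\int e^{2r_z}d\pi=1/q$. Jensen's inequality therefore gives

$$\Gamma\le\frac{1+16\ell}{\delta^2},\qquad \Gamma\le\log2+\frac8\delta\log\frac1q . \tag{6}$$

**Lemma 3.** *With probability at least $1-e^{-\kappa}$, for all such $z$ and $M$ and all $0<|\lambda|\le\frac12$,*

$$\Delta:=\lambda n(P_n-P)K_z-n\phi(|\lambda|)\sigma(z)^2-2|\lambda|\ \le\ \Lambda+\frac{10}\delta|\lambda|\sqrt{nM}.$$

**Proof of Lemma 3.**

*Step 1: the event.* Let $\gamma$ be the law of two independent sequences $\xi,\zeta$ of independent standard normal variables. For $v\in\ell^2$ let $\xi(v)=\sum_l\xi_lv_l$, with value $0$ if the series diverges. Define $\zeta(v)$ likewise.

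For integers $k\ge1$ and $j\in\mathbb Z$ put $\varepsilon=\delta/(8k)$ and $\tau^2=e^j/n$. For a center $y\in\mathbb R^m$ define

$$Y(x)=\tau\,\xi(b(x))\exp\Big\{\sqrt\varepsilon\,\zeta\big(\Phi(x)-\Phi(y)\big)-\big(1+\tfrac\varepsilon2\big)r_y(x)\Big\}.$$

For $N\subset[n]=\{1,\dots,n\}$ let

$$U=\sum_{i\in N}\big[\log H(Y(Z_i))-P(H(Y)-1)\big],\qquad W_{k,j}(y,N)=\int e^U d\gamma .$$

Here $e^U=0$ if $N\neq\emptyset$ and $PH(Y)=\infty$. Independence and the inequality $xe^{1-x}\le1$ give $\mathbb EW_{k,j}(y,N)\le1$ for each fixed $y$.

The weights $p_j=(|j|+\frac52)^{-2}$ have sum less than $1$. Consequently

$$\mathcal E=\sum_{k,j}2^{-k}p_j\Big[\frac78\int W_{k,j}(y,[n])\,P(dy)+\frac1{8n}\sum_{i=1}^nW_{k,j}(Z_i,[n]\setminus\{i\})\Big]$$

satisfies $\mathbb E\mathcal E\le1$. For the second part, condition on $Z_i$. We work on the event $\{\mathcal E\le e^\kappa\}$, which has probability at least $1-e^{-\kappa}$. The remaining argument is deterministic.

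*Step 2: a shift of the noise.* Fix $z,\lambda,y,k,j$ and write $r=r_z(y)$. Let $\gamma'$ be obtained from $\gamma$ by shifting $\xi$ by $\lambda e^{-r}a(z)/\tau$ and $\zeta$ by $2(\Phi(z)-\Phi(y))/\sqrt\varepsilon$. Its relative entropy with respect to $\gamma$ is at most

$$R_y=\frac{\lambda^2}{2\tau^2e^{2r}}+\frac{2r}\varepsilon .$$

By (5),

$$2\langle\Phi(z)-\Phi(y),\Phi(x)-\Phi(y)\rangle-r_y(x)=r-r_z(x).$$

So under $\gamma'$ the exponential factor of $Y(x)$ has mean $e^rw_z(x)$ and second moment $e^{2r}w_z(x)^2e^{\varepsilon r_y(x)}$. The other factor is independent of it, with mean $\lambda e^{-r}\langle a(z),b(x)\rangle$ and variance at most $\tau^2$.

Thus $Y(x)$ has mean exactly $\lambda K_z(x)\le\frac12$, and its variance is at most

$$V_y(x)=w_z(x)^2\Big[\lambda^2\big(e^{\varepsilon r_y(x)}-1\big)+\tau^2e^{2r}e^{\varepsilon r_y(x)}\Big].$$

Since $r_y(x)\le2r_z(x)+2r$, the function $V_y$ is bounded. Together with $|\log H(Y)|\le|Y|$, this shows that $U$ is $\gamma'$-integrable. Lemma 2 gives

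$$\int U\,d\gamma'\ge\sum_{i\in N}\Big[\lambda\big(K_z(Z_i)-PK_z\big)-P\phi(\lambda K_z)-\tfrac18V_y(Z_i)-\tfrac78PV_y\Big].$$

We have $P\phi(\lambda K_z)\le\phi(|\lambda|)\sigma(z)^2$. If $N$ omits at most one index, the right side is therefore at least $\Delta-nQV_y$. Changing the measure from $\gamma$ to $\gamma'$ and applying Jensen's inequality, we obtain

$$\log W_{k,j}(y,N)\ge\Delta-nQV_y-R_y . \tag{7}$$

*Step 3: averaging over the center.* Put $t=|\lambda|\sqrt{nM}$ and $T=(1+t/\sqrt2)/M\ge1$. Let $j(y)=\lfloor\log T-2r_z(y)+\frac12\rfloor$. For this index,

$$e^{-1/2}T\le n\tau^2e^{2r}\le e^{1/2}T .$$

In $\mathcal E$, keep one value of $k$ and, for each center $y$, only the index $j(y)$. By (7),

$$e^\kappa\ge2^{-k}\int p_{j(y)}\exp(\Delta-nQV_y-R_y)\,Q(dy).$$

Substitute $Q(dy)=qe^{2r_z(y)}\pi(dy)$ and use Jensen's inequality again:

$$\Delta\le\kappa+k\log2+\log\frac1q+\int\Big[nQV_y+R_y+\log\frac1{p_{j(y)}}-2r_z(y)\Big]\pi(dy). \tag{8}$$

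We estimate the integral. From $r_y(x)\le2r_z(x)+2r_z(y)$ and $2\varepsilon=\delta/(4k)$ we get

$$\iint w_z(x)^2e^{\varepsilon r_y(x)}Q(dx)\,\pi(dy)\le q\Big(\int e^{2\varepsilon r_z}d\pi\Big)^2\le qe^{\ell/(2k)}\le M.$$

By convexity, $e^{\ell/(2k)}-1\le e^{\ell/2}/k$. Hence

$$\int nQV_y\,d\pi\le\frac{t^2e^{-\ell/2}}k+\sqrt e\Big(1+\frac t{\sqrt2}\Big),\qquad \int R_y\,d\pi\le\frac{\sqrt e\,t}{\sqrt2}+\frac{16k}\delta\int r_z\,d\pi .$$

Moreover, $|j(y)|+\frac52\le3+\log\frac1M+\frac t{\sqrt2}+2r_z(y)$. Concavity of the logarithm gives

$$\log\frac1{p_{j(y)}}\le2\log\Big(3+\log\frac1M\Big)+\frac{\sqrt2}3t+\frac43r_z(y).$$

Since $\sqrt{2e}+\sqrt2/3<3$, inequality (8) yields

$$\Delta\le\Lambda-\Gamma+3t+\frac{t^2e^{-\ell/2}}k+k\Gamma .$$

Choose $k=\lceil t\sqrt{e^{-\ell/2}/\Gamma}\,\rceil$. The last two terms then sum to at most $2t\sqrt{\Gamma e^{-\ell/2}}+\Gamma$. Finally, $(1+16\ell)e^{-\ell/2}\le32e^{-31/32}<(7/2)^2$, so (6) gives $2\sqrt{\Gamma e^{-\ell/2}}\le7/\delta$. □

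**Proof of Theorem 1.**

(i) We work on the intersection of the events of Lemma 3 and of Lemma 1 for $G=w^{1-\delta/2}$. Fix $z$ and $\mu\in[\mu(z),1]$, write $\sigma=\sigma(z)$, and put

$$M=\min\Big\{1,\big(\sqrt\mu+\sqrt{\kappa_n/(8n)}\big)^2\Big\}\ge\mu .$$

By Lemma 1, $Qw_z^{2-\delta}\le\frac78\mu+\frac18(\sqrt\mu+\sqrt{\kappa_n/n})^2$. Since also $Qw_z^{2-\delta}\le1$, the number $M$ is admissible.

If $q<n^{-2}$, then $|(P_n-P)K_z|\le8Qw_z\le8\sqrt q<8/n$, and (2) holds. So let $q\ge n^{-2}$.

Give $\lambda$ the sign of $(P_n-P)K_z$, and let $1/|\lambda|=2+\sigma\sqrt{n/(2\Lambda)}$. Using $\phi(x)\le x^2/(2(1-x/3))$ for $0\le x\le\frac12$, we obtain from Lemma 3

$$|(P_n-P)K_z|\le\sigma\sqrt{\frac{2\Lambda}n}+\frac{10}\delta\sqrt{\frac Mn}+\frac{2(\Lambda+1)}n . \tag{9}$$

We bound $\Lambda$ in two ways. For the first term of (9), let $\Lambda_0=\kappa+\log(1/M)$. Since $\log(1+x)\le\sqrt x$ and $2\log3+\sqrt e<4$,

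$$\Lambda\le\Lambda_0+2\sqrt{\Lambda_0}+4+\ell+\Gamma\le\big(\sqrt{\Lambda_0}+\sqrt{4+\ell+\Gamma}\big)^2 .$$

We have $\sigma^2\le\frac87q=\frac87Me^{-\ell}$. By (6),

$$2\sigma^2(4+\ell+\Gamma)\le\frac{16M}{7\delta^2}(5+17\ell)e^{-\ell}\le\frac{16\cdot17\,e^{-12/17}}{7}\,\frac M{\delta^2}\le\frac{25M}{\delta^2}.$$

Therefore

$$\sigma\sqrt{2\Lambda}\le\sigma\sqrt{2(\kappa+\log(1/\mu))}+5\sqrt M/\delta .$$

For the last term of (9), use $\log\frac1M\le\log\frac1q\le2\log n$ and the second bound in (6):

$$\Lambda+1\le\kappa+\Big(2+\frac43+\frac{16}\delta\Big)\log n+6\le\frac{39\,\kappa_n}{2\delta}.$$

Finally, $\kappa_n\ge1$ gives $15\sqrt{M/n}\le15\sqrt{\mu/n}+6\kappa_n/n$. Inserting these estimates in (9) proves (2).

(ii) Intersect also with the event of Lemma 1 for $G=K$, which applies because $\|K\|_{\mathcal F}\le\|K/w\|_{\mathcal F}\|w\|_{\mathcal F}\le1$. Then $\sigma(z)\le\hat\sigma(z)+\frac32\sqrt{\kappa_n/n}$. The number

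$$\mu=\min\Big\{1,\big(\sqrt{\hat\mu(z)}+\tfrac32\sqrt{\kappa_n/n}\big)^2\Big\}$$

is at least each of $\mu(z)$, $\hat\mu(z)$ and $1/n$. Insert it in (2), and note that $\kappa+\log(1/\mu)\le\kappa_n$. This gives the first two terms of (3) and a remainder of at most

$$\Big(\frac3{\sqrt2}+\frac{45}2+45\Big)\frac{\kappa_n}{\delta n}\le\frac{75\,\kappa_n}{\delta n}. \qquad\square$$

**Proof of Theorem 2.** The Fourier transforms of integrable functions form a closed ideal in the algebra normed by $\|\cdot\|_{\mathcal F}$. If $g$ lies in this ideal and $\chi$ is a Schwartz function with $\chi(0)=1$, then

$$\|g\,(1-\chi(\cdot/R))\|_{\mathcal F}\to0\quad\text{as }R\to\infty . \tag{10}$$

This is the convergence of approximate identities in $L^1$.

(i) We use a variant of Cohen's factorization argument [3]. Let $e_R(u)=e^{-\|u\|^2/R^2}$, $g_0=K$ and $g_j=g_{j-1}\exp(1-e_{R_j})$. Since $\|1-e_R\|_{\mathcal F}\le2$, the exponential series gives

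$$\|g_j-g_{j-1}\|_{\mathcal F}\le4\|g_{j-1}(1-e_{R_j})\|_{\mathcal F}.$$

By (10) we can choose $R_j\ge2^j$ successively so that this is at most $2^{-j}\|K\|_{\mathcal F}$.

The function $w=\exp(-\sum_j(1-e_{R_j}))$ is a locally uniform limit of symmetric compound Poisson characteristic functions, so it is a window. It tends to $0$ at infinity, and $\|K/w\|_{\mathcal F}\le2\|K\|_{\mathcal F}=:A$.

For every $R>0$,

$$\mu:=\sup_zPw_z\le\sup_{\|u\|>R}w(u)+\sup_z\mathbb P\big(\|Z_1-z\|\le Rh_n^{1/m}\big).$$

The last term tends to $0$ because $P$ has a density. Hence $\mu\to0$. As $\sigma(z)\le A\sqrt\mu$, the claim follows from (2).

(ii) Let $\chi$ be smooth, equal to $1$ for $\|u\|\le1$ and to $0$ for $\|u\|\ge2$, and put $\chi_j=\chi(\cdot/2^j)$. Write $K=\sum_{j\ge0}K^{(j)}$ with $K^{(0)}=K\chi_0$ and $K^{(j)}=K(\chi_j-\chi_{j-1})$. For $K^{(j)}$ we use the window $e_{2^j}$.

With $g=\langle u\rangle^sK$ we have, for $j\ge2$,

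$$K^{(j)}/e_{2^j}=g\,(1-\chi_{j-2})\cdot\langle u\rangle^{-s}(\chi_j-\chi_{j-1})/e_{2^j}.$$

After the substitution $u=2^jv$, the second factor is $2^{-js}$ times a smooth function supported in a fixed annulus, whose derivatives are bounded uniformly in $j$. So (10) gives $A_j:=\|K^{(j)}/e_{2^j}\|_{\mathcal F}=o(2^{-js})$.

Choose $J$ with $2^{-Jm}\le h_n<2^{-(J-1)m}$. Since $f_0$ is bounded, $\mu_j=\min\{1,C2^{(j-J)m}\}$ is admissible in (2) for $\delta=1$ and a constant $C\ge1$. Apply (2) to each $K^{(j)}$, with $\kappa+|j-J|$ in place of $\kappa$. With probability at least $1-5e^{-\kappa}$,

$$h_nD_n\le C'\sum_{j\ge0}A_j(1+|j-J|)\Big(\sqrt{\frac{\mu_j}n}+\frac{\log(3n)}n\Big),$$

where $C'$ does not depend on $n$.

Because $0<s<m/2$, the sequence $(1+|l|)2^{-ls}\min\{1,2^{lm/2}\}$ is summable over $l\in\mathbb Z$. By dominated convergence, the terms containing $\mu_j$ sum to $o(2^{-Js}n^{-1/2})=o(h_n^{s/m}n^{-1/2})$.

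The other terms sum to $O(\log^2(3n)/n)$, since $h_n\ge1/n$. This is also $o(h_n^{s/m}n^{-1/2})$, since $s/m<1/2$.

(iii) *The kernel.* Let $\Theta$ be a real even Schwartz function with $\int\Theta=1$ whose Fourier transform is supported in the unit ball. Choose $n_1<n_2<\dots$ with $\eta_{n_l}\le4^{-l}$ and $R_l:=h_{n_l}^{-1/m}\ge1$. For consecutive finite blocks $J_1,J_2,\dots$ of positive integers put

$$K(u)=\Theta(u)+\sum_{l\ge1}2^{-l}R_l^{-s}\,\Theta(u/R_l)\,T_l(u_1),\qquad T_l(v)=\frac1{|J_l|}\sum_{j\in J_l}\cos(4^jv).$$

The function $T_l$ is $2\pi$-periodic with mean square $1/(2|J_l|)$. By the Cauchy–Schwarz inequality on each period, we can take $|J_l|$ so large that

$$\int\langle u\rangle^l\,|\Theta(u/R_l)T_l(u_1)|\,du\le1 .$$

Then $K$ is even and all its absolute moments are finite. The Fourier transform of each term of the series vanishes at $0$, so $\int K=1$.

For $R\ge1$ and $u=Rv$,

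$$R^{-s}\langle u\rangle^s\Theta(u/R)=\big(1-(1-R^{-2})\langle v\rangle^{-2}\big)^{s/2}\langle v\rangle^s\Theta(v).$$

The norm of this function is at most $\sum_i|\binom{s/2}i|\cdot\|\langle v\rangle^s\Theta\|_{\mathcal F}$, which is finite and independent of $R$. Since $\|T_l\|_{\mathcal F}=1$, it follows that $K\in\mathcal K_s$.

*A deterministic bound.* Let $n=n_l$. Let $f_n'$ and $P_n'$ come from an independent copy of the sample, and let $\mathbf e_1$ be the first unit vector. Expanding $K$ gives

$$\Psi(v):=h_n(f_n-f_n')(vh_n^{1/m}\mathbf e_1)=\Psi_0(v)+\sum_{j\ge1}c_j\operatorname{Re}\big(e^{i4^jv}\Psi_j(v)\big).$$

Here $\sum_jc_j<\infty$, and the $\Psi_j$ are uniformly bounded Fourier transforms of finite measures on $[-1,1]$. For $j\in J_l$ we have

$$c_j=\frac{2^{-l}R_l^{-s}}{|J_l|},\qquad\Psi_j(0)=(P_n-P_n')\vartheta_j,\qquad\vartheta_j(x)=\Theta(x)e^{-i4^jR_lx_1}.$$

As in the classical proof of Sidon's inequality (see [8, Chapter V]), we test against the Riesz product

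$$\Pi(v)=\prod_{j\in J_l}\big(1+\cos(4^jv+\arg\Psi_j(0))\big).$$

It is nonnegative and $2\pi$-periodic, with mean $1$ and frequencies in $4\mathbb Z$. Its coefficient at frequency $-4^j$ is $\frac12e^{-i\arg\Psi_j(0)}$ for $j\in J_l$, and $0$ for all other $j$.

Let $\varrho$ be a real Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $\omega\in4\mathbb Z$, the integral $\int\varrho(v)\Psi_j(v)e^{i\omega v}dv$ equals $\Psi_j(0)$ if $\omega=0$, and vanishes otherwise. Hence

$$\int\varrho\,(\Pi-1)\,\Psi\,dv=\frac12\sum_{j\in J_l}c_j|\Psi_j(0)| .$$

The integral $\int|\varrho|\,|\Pi-1|$ is bounded by a constant depending only on $\varrho$. So, for some $c>0$,

$$\sup_v|\Psi(v)|\ge c\,2^{-l}R_l^{-s}S,\qquad S=\frac1{|J_l|}\sum_{j\in J_l}|\Psi_j(0)| .$$

*The size of $S$.* Since $\Theta$ is real analytic and nonzero, $P\Theta^2>0$. By the Riemann–Lebesgue lemma, $\max_{j\in J_l}|P\vartheta_j|\to0$. For large $l$ and all $j\in J_l$ we thus have

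$$\mathbb E|\Psi_j(0)|^2=\tfrac2n\big(P\Theta^2-|P\vartheta_j|^2\big)\ge\tfrac1nP\Theta^2,\qquad\mathbb E|\Psi_j(0)|^4\le Cn^{-2}.$$

Hölder's inequality gives $\mathbb ES\ge c'n^{-1/2}$, while $\mathbb ES^2\le C'/n$. By the Paley–Zygmund inequality, $S\ge c'n^{-1/2}/2$ with probability at least some $c''>0$ independent of $l$.

Since $\eta_{n_l}\le4^{-l}$ and $R_l^{-s}=h_n^{s/m}$, for large $l$ this event implies

$$\sup_z|f_n-f_n'|\ge2\eta_nn^{-1/2}h_n^{s/m-1}.$$

By the triangle inequality, the probability in (iii) is at least $c''/2$ along the sequence $(n_l)$. □

**Proof of Theorem 3.** After scaling we may take $K=w=e^{-\|u\|^2}$ and $A=h=1$. Let $R=\lfloor1/\delta\rfloor\ge2$, $m=R^2$ and $\rho=\sqrt{R/2}$. Let $P$ be uniform on the $2m$ points $\pm\rho\,\mathbf e_i$.

For $\epsilon\in\{-1,1\}^m$ and $z=\rho\,\epsilon/R$ we have

$$w_z(\pm\rho\,\mathbf e_i)=e^{-R\pm\epsilon_i}=e^{-R}(\cosh1\pm\epsilon_i\sinh1).$$

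Thus $\sigma(z)\le e^{1-R}$, and $\mu=e^{3-2R}$ is admissible. Maximizing over $\epsilon$ gives

$$\max_\epsilon(P_n-P)w_z=e^{-R}\sinh1\sum_{i=1}^m\big|P_n\{\rho\,\mathbf e_i\}-P_n\{-\rho\,\mathbf e_i\}\big| .$$

As $n\to\infty$, $\sqrt n$ times this maximum converges in distribution to $e^{-R}R^{-1}\sinh1\sum_{i\le R^2}|G_i|$, where the $G_i$ are independent standard normal variables. Since $\sqrt{2/\pi}\,\sinh1>\frac12$, the limit exceeds $Re^{-R}/2$ with probability tending to $1$ as $R\to\infty$.

For $\kappa=2$ the assumed inequality holds with probability at least $1-2e^{-2}>\frac12$. Letting $n\to\infty$, we conclude that for all large $R$,

$$R/2\le2e\,c_0\sqrt R+e^{3/2}c(\delta).$$

The claim follows because $2e^{3/2}<9$. □

## References

[1] Adell, J. A., J. T. Alcalá, and C. Sangüesa (2026). "Explicit confidence bands and intervals for distribution functions and their derivatives via random Weierstrass-type operators." arXiv:2606.24345.

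[2] Catoni, O., and I. Giulini (2017). "Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression." arXiv:1712.02747.

[3] Cohen, P. J. (1959). "Factorization in group algebras." *Duke Math. J.* 26:199–205.

[4] Einmahl, U., and D. M. Mason (2005). "Uniform in bandwidth consistency of kernel-type function estimators." *Ann. Statist.* 33:1380–1403.

[5] Giné, E., and A. Guillou (2002). "Rates of strong uniform consistency for multivariate kernel density estimators." *Ann. Inst. H. Poincaré Probab. Statist.* 38:907–921.

[6] Hsu, D., S. M. Kakade, and T. Zhang (2011). "Dimension-free tail inequalities for sums of random matrices." arXiv:1104.1672.

[7] Jiang, H. (2017). "Uniform convergence rates for kernel density estimation." *ICML 2017*.

[8] Katznelson, Y. (2004). *An Introduction to Harmonic Analysis.* 3rd ed., Cambridge Univ. Press.

[9] Kim, J., J. Shin, A. Rinaldo, and L. Wasserman (2019). "Uniform convergence rate of the kernel density estimator adaptive to intrinsic volume dimension." *ICML 2019*; arXiv:1810.05935.

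[10] Parzen, E. (1962). "On estimation of a probability density function and mode." *Ann. Math. Statist.* 33:1065–1076.

[11] Phillips, J. M., and W. M. Tai (2018). "Improved coresets for kernel density estimates." *SODA 2018*; arXiv:1710.04325.

[12] Portier, F. (2026). "A uniform relative deviation inequality for VC-subgraph classes." arXiv:2607.11719.

[13] Schoenberg, I. J. (1938). "Metric spaces and positive definite functions." *Trans. Amer. Math. Soc.* 44:522–536.

[14] Stute, W. (1982). "A law of the logarithm for kernel density estimators." *Ann. Probab.* 10:414–422.

[15] Vogel, S. (2008). "Universal confidence sets for solutions of optimization problems." *SIAM J. Optim.* 19:1467–1488.

[16] Vogel, S., and A. Schettler (2013). "A uniform concentration-of-measure inequality for multivariate kernel density estimators." Preprint, TU Ilmenau.

[17] Vogel, S., and S. Seeger (2017). "Confidence sets in decision problems with kernel density estimators." Preprint M 17/13, TU Ilmenau.

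[18] Zhivotovskiy, N. (2024). "Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle." *Electron. J. Probab.* 29.
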